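\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mc}{\mathcal{M}_{\mathrm{C}}}
\newcommand{\qc}{q_{\mathrm{C}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Posted Pricing with Identical Time-Discounted Valuations:\\
A Short Optimality Proof for Regular Discounts\\
and a Counterexample in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers one item, over a finite horizon, to agents who arrive as a Poisson process and share an unknown valuation in $[1,h]$ that is discounted over time.
The main theorem of Romano, Tartaglia, Marchesi, and Gatti (2021) states that an explicit posted-price mechanism $\Mc$ has the best competitive ratio among deterministic ones, for every discount function.
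We give a short proof of this statement for \emph{regular} discounts, which include all log-concave ones and, in particular, the linear one.
For an arbitrary discount, the same proof shows that $\Mc$ is best among the mechanisms whose undiscounted price never increases.
Then, we show that the unrestricted statement is false.
Indeed, $\Mc$ is optimal for every $h$ if and only if the discount is regular.
Over all discounts, the worst-case gap between $\Mc$ and the optimum is exactly a factor $2-1/(1+\ln h)$.
\end{abstract}

\section{Introduction}

A posted-price mechanism announces a price at every instant and sells to the first agent who accepts it.
A seller who does not know how much the agents are willing to pay has a reason to try high prices first, since a sale at a low price ends the process.
If the item loses value over time, there is also a reason to do the opposite, since a low price yields less when it is offered late.

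\citet{romano} study this problem with Poisson arrivals.
In their \emph{identical valuation} (IV) setting, the agents have a common valuation, of which the seller only knows the range $[1,h]$.
They construct a mechanism $\Mc$ whose expected revenue is proportional to the valuation.
Their Theorem~1 asserts that no deterministic mechanism has a better competitive ratio, whatever the discount.
The argument has three parts.
An exchange of infinitesimal time intervals reduces the problem to \emph{monotone} mechanisms, \emph{i.e.}, those with a non-increasing undiscounted price.
A case analysis on the intersections of two price curves shows that proportional revenue implies optimality.
Finally, the prices are derived from a differential equation.

\paragraph{Original Contributions}
We give a short, self-contained proof that $\Mc$ is optimal among all deterministic mechanisms when the discount is \emph{regular} (Definition~\ref{def:regular}), and among the monotone ones for every discount (Theorem~\ref{thm:main}).
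Log-concave discounts are regular, so the result of \citet[Theorem~2]{romano} on the linear discount follows.
The proof writes revenue as welfare minus the buyer's surplus.
For any competing mechanism, it finds one valuation at which the competitor creates no more welfare than $\Mc$ and leaves at least as much surplus.
It uses no exchange of intervals and no discretization, and it covers all measurable price functions.

We do not prove the theorem for every discount and every mechanism, because \emph{in that generality it is false}.
The error is in the reduction to monotone mechanisms \citep[Lemma~1]{romano}.
We show that regularity is exactly the condition under which $\Mc$ is optimal for all $h$ (Theorem~\ref{thm:converse}).
We also give discounts for which no choice of the constants in $\Mc$ is optimal, and we determine how much $\Mc$ can lose (Theorem~\ref{thm:gap}).
The proof of Theorem~\ref{thm:main} is the whole of Appendix~\ref{app:iv} and does not depend on these further results.
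We do not consider the random valuation setting of \citet{romano}.

\paragraph{Other Related Works}
The mechanism $\Mc$, the principle of equalizing the ratio over valuations, and the idea of comparing two mechanisms at a crossing point are due to \citet{romano}.
We use a crossing of welfare curves where they use one of price curves.
We know of no other proof or correction of their theorem.
Earlier, \citet{babaioff} considered identical valuations with a known number of agents and no discount.
\citet{cui} use an exchange argument to show that decreasing prices are best among non-adaptive policies in a related Poisson model, where delaying a sale has no cost.
Our formula for revenue is in the spirit of the payment identity of \citet{myerson}.
The equal-revenue distribution and the associated prices, which we use in Theorem~\ref{thm:gap}, are standard in pricing with a known range; see the price skimming of \citet{eren} and its use by \citet{ma}.

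\section{Preliminaries}

Agents arrive in $[0,T]$ as a Poisson process of rate $\lambda$.
They share an initial valuation $v\in[1,h]$, with $h>1$.
The \emph{discount} $\xi:[0,T]\to[0,1]$ is continuous and non-increasing, with $\xi(0)=1$ and $\xi(T)=0$.
Nothing can be earned once $\xi$ vanishes, so we assume $\xi>0$ on $[0,T)$.
Except in Section~\ref{sec:linear}, we measure time in units of $1/\lambda$, so that $\lambda=1$.

A \emph{mechanism} $\M$ is a deterministic, measurable price function $p:[0,T)\to\mathbb{R}_+$.
Its \emph{undiscounted price} is $q:=p/\xi$, and $\M$ is \emph{monotone} if $q$ is non-increasing.
The item is sold, at the current price, to the first agent who arrives in the \emph{acceptance set}
\[
A_v:=\{t\in[0,T): q(t)\le v\}.
\]
We write $R_\M(v)$ for the expected revenue.

\subsection{Performances of Posted-Price Mechanisms}

The expected discount at the first arrival after time $s$, counted as zero if there is none, is
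\[
K(s):=\int_s^T \xi(t)\,e^{s-t}\dd t .
\]
On $[0,T)$ we have $0<K<\xi$ and $K'=K-\xi<0$, while $K(T)=0$.
A seller who knows $v$ posts $v\,\xi(t)$ and earns $vK(0)$.
This is the benchmark.

\begin{definition}
The \emph{competitive ratio} of $\M$ is
\[
\rho(\M):=\inf_{v\in[1,h]}\frac{R_\M(v)}{vK(0)} .
\]
A mechanism is \emph{optimal} if no mechanism has a larger ratio.
\end{definition}

\begin{definition}\label{def:regular}
The discount is \emph{regular} (for the given arrival rate) if $K/\xi$ is non-increasing on $[0,T)$.
\end{definition}

A log-concave discount is regular for every arrival rate.
Indeed, extending $\xi$ by zero, we have
\[
\frac{K(t)}{\xi(t)}=\int_0^\infty \frac{\xi(t+x)}{\xi(t)}\,e^{-x}\dd x ,
\]
and log-concavity makes the integrand non-increasing in $t$.
This covers all concave discounts and all powers $(1-t/T)^\alpha$ with $\alpha>0$.

\section{Identical Valuation Setting}

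Theorem~1 of \citet{romano} asserts that there are constants $a,k>0$ and $t_0$ for which the mechanism
\begin{equation}\label{eq:form}
q(t)=\begin{cases}
a\exp\left(\displaystyle\int_0^t\Big(1-\frac{\xi(x)}{k}\Big)\dd x\right) & \text{if } t<t_0,\\[2mm]
1 & \text{if } t\ge t_0
\end{cases}
\end{equation}
is optimal.\footnote{They write $p=a\,e^{\int b}$ before $t_0$, with $b=\lambda-\lambda\xi/k+\xi'/\xi$. Equation~\eqref{eq:form} is the same formula with the term $\xi'/\xi$ integrated, so it does not require $\xi$ to be differentiable.}
In this section we establish the assertion for regular discounts.
The proofs are in Appendix~\ref{app:iv}.

\subsection{Optimal Mechanism for a Regular Discount}

We need two lemmas.
The first fixes the constants and computes the revenue.

\begin{lemma}\label{lem:mc}
For every discount, there is a unique $t_0\in(0,T)$ such that
\begin{equation}\label{eq:t0}
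\int_0^{t_0}\Big(\frac{\xi(t)}{K(t_0)}-1\Big)\dd t=\ln h ,
\end{equation}
and $h\mapsto t_0$ is an increasing bijection from $(1,\infty)$ to $(0,T)$.
Let $\Mc$ be the mechanism~\eqref{eq:form} with this $t_0$, $a:=h$, and $k:=K(t_0)$.
Its undiscounted price $\qc$ decreases continuously and strictly from $h$ to $1$ on $[0,t_0]$, and $R_{\Mc}(v)=kv$ for all $v\in[1,h]$.
\end{lemma}

The second lemma bounds the buyer's surplus.
For measurable sets $A\subseteq B\subseteq[0,T)$, let
\[
W(A,B):=\int_A \xi(t)\,e^{-|B\cap[0,t]|}\dd t,\qquad W(B):=W(B,B),
\]
where $|\cdot|$ is Lebesgue measure.
Thus $W(B)$ is the expected discount at the first arrival in $B$, and $W(A,B)$ counts that arrival only if it falls in $A$.
Enlarging $B$ can only make its first arrival earlier, so $W(B)$ is non-decreasing in $B$ and at most $K(0)$.
Hence there is a unique $\sigma(B)\in[0,T]$ with
\[
W(B)=K(\sigma(B)).
\]
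In words, $B$ is worth as much as the terminal interval starting at $\sigma(B)$.

Suppose that $q\ge1$.
For $t\in A_v$ we have $q(t)=v-\int_1^v\one_{A_u}(t)\dd u$, so Fubini's theorem gives
\begin{equation}\label{eq:revenue}
R_\M(v)=\int_{A_v}q(t)\,\xi(t)\,e^{-|A_v\cap[0,t]|}\dd t
=v\,W(A_v)-\int_1^v W(A_u,A_v)\dd u .
\end{equation}
The two terms on the right are the welfare and the surplus.
Under regularity, terminal intervals minimize the integrand of the surplus for given values of the welfare.

\begin{lemma}\label{lem:sets}
Let $A\subseteq B\subseteq[0,T)$ be measurable.
If both sets are terminal intervals, or if the discount is regular, then
\[
W(A,B)\ge e^{\sigma(B)-\sigma(A)}\,K(\sigma(A)).
\]
For terminal intervals, equality holds.
\end{lemma}

Now take a competing mechanism, and consider the smallest valuation $v$ at which its welfare is at most that of $\Mc$.
At all lower valuations its welfare is larger.
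By Lemma~\ref{lem:sets}, this forces it to leave at least as much surplus as $\Mc$ at $v$, which gives the main result.

\begin{theorem}\label{thm:main}
In the IV setting, $\rho(\Mc)=K(t_0)/K(0)$.
If the discount is regular, then $\Mc$ is optimal.
For an arbitrary discount, $\rho(\M)\le\rho(\Mc)$ for every monotone mechanism $\M$.
\end{theorem}

The ratio agrees with Corollary~1 of \citet{romano} once $\xi(t)$ in their numerator is corrected to $\xi(t_0+t)$.

\subsection{Optimal Mechanism for a Linear Discount}\label{sec:linear}

The linear discount is regular.
Restoring the rate $\lambda$, we recover Theorem~2 and Corollary~2 of \citet{romano}.

\begin{corollary}\label{cor:linear}
In the IV setting with $\xi(t)=1-t/T$, let $t_0$ be the unique solution in $(0,T)$ of
\[
1-\frac{1+\lambda t_0-e^{-\lambda(T-t_0)}}{\lambda T}
=\frac{\lambda t_0\,(2T-t_0)}{2T\,(\lambda t_0+\ln h)},
\]
and let $k$ be the common value of the two sides.
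It is optimal to post $h\,(1-t/T)\,e^{\lambda(1-1/k)t+\lambda t^2/(2kT)}$ before $t_0$ and $1-t/T$ from then on.
The competitive ratio is $k\big/\big(1-\frac{1-e^{-\lambda T}}{\lambda T}\big)$.
\end{corollary}

\section{Non-Regular Discounts}

Lemma~1 of \citet{romano} claims that every mechanism is dominated, at all valuations, by a monotone one.
Its proof sorts the undiscounted prices by exchanging adjacent short intervals.
Each exchange delays the lower price, which loses revenue at the valuations between the two prices.
The loss from one exchange vanishes as the intervals shrink, but the number of exchanges diverges, and the total loss is not controlled.
The following results, proved in Appendix~\ref{app:general}, show that this gap cannot be repaired.

\begin{theorem}\label{thm:converse}
In the IV setting, fix the discount and the arrival rate.
Then $\Mc$ is optimal for every $h>1$ if and only if the discount is regular.
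\end{theorem}

For a concrete failure, let the discount stay at $1$ for a very short time and then drop to a long, low plateau.
A sale in the first phase is unlikely, so the seller can run through all the valuations in that phase, and then do so again on the plateau.
A monotone mechanism cannot do this.
If it serves the valuation $1$ in the first phase, it must charge the minimum price on the whole plateau.
This example is asymptotically the worst one.

\begin{theorem}\label{thm:gap}
In the IV setting, fix $h>1$ and let $\beta:=2-1/(1+\ln h)$.
\begin{enumerate}
\item[(i)] For every discount and every mechanism $\M$, we have $\rho(\M)\le\beta\,\rho(\Mc)$.
\item[(ii)] There are horizons $T_N$, piecewise linear discounts $\xi_N$, and mechanisms $\M_N$ such that $\rho(\M_N)/\rho(\Mc)\to\beta$ as $N\to\infty$.
For large $N$, the ratio of $\M_N$ is strictly larger than that of every mechanism of the form~\eqref{eq:form}, whatever the constants $a,k>0$ and $t_0$.
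\end{enumerate}
\end{theorem}

\section{Conclusion and Future Works}

With identical valuations and a regular discount, the optimality of $\Mc$ follows from a revenue identity and one inequality about two nested sets.
With any other discount, $\Mc$ fails to be optimal for some $h$, although it is always the best monotone mechanism and within a factor $2$ of the optimum.
It remains open to describe the optimal prices for a given non-regular discount and a given $h$.

\appendix

\section{Omitted Proofs for the IV Setting}\label{app:iv}

\begin{proof}[Proof of Lemma~\ref{lem:mc}]
The integrand in~\eqref{eq:t0} is positive, because $\xi(t)\ge\xi(t_0)>K(t_0)$, and it increases with $t_0$.
Since $K(T)=0$, the integral increases continuously and strictly from $0$ to $\infty$ as $t_0$ goes from $0$ to $T$.
This proves the claims on $t_0$ and on $\qc$.

Let $\tau_v\in[0,t_0]$ be the time at which $\qc(\tau_v)=v$, so that $\Mc$ has acceptance sets $[\tau_v,T)$.
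On $[0,t_0]$ we have $(k\,\qc\,e^{-t})'=-\qc\,\xi\,e^{-t}$.
Therefore
\[
R_{\Mc}(v)=e^{\tau_v}\int_{\tau_v}^T \qc(t)\,\xi(t)\,e^{-t}\dd t
=e^{\tau_v}\big(kv\,e^{-\tau_v}-k\,e^{-t_0}+K(t_0)\,e^{-t_0}\big)=kv. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
For terminal intervals, both sides equal $\int_{\sigma(A)}^T\xi(t)\,e^{\sigma(B)-t}\dd t$.
Now let the discount be regular, and assume $|A|>0$, since otherwise both sides vanish.
We delete $B\setminus A$ in chronological order. Put
\[
B_t:=A\cup(B\cap[t,T)),\qquad m(t):=W(A,B_t),\qquad w(t):=W(B_t),\qquad s(t):=\sigma(B_t).
\]
Since $B_0=B$ and $B_T=A$, it suffices to show that $m\,e^{-s}$ is non-increasing.

Splitting the integrals at $t$ gives $m=P+S\mu$ and $w=P+S\omega$, where
\[
P:=W(A\cap[0,t]),\quad S:=e^{-|A\cap[0,t]|},\quad
\mu:=W(A\cap[t,T),B\cap[t,T)),\quad \omega:=W(B\cap[t,T)).
\]
These functions of $t$ are Lipschitz.
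So is $s=K^{-1}(w)$, because $s\le\sigma(A)<T$.
Almost everywhere,
\[
P'=\one_A S\xi,\qquad S'=-\one_A S,\qquad \mu'=\one_B\,\mu-\one_A\,\xi,\qquad \omega'=\one_B\,(\omega-\xi).
\]
Hence $m'=w'=0$ outside $B\setminus A$, while $m'=S\mu$ and $w'=-S(\xi-\omega)$ on $B\setminus A$.

We claim that
\begin{equation}\label{eq:key}
\frac{\omega}{\xi(t)}\le\frac{w}{\xi(s)} .
\end{equation}
If $s\ge t$, this follows from $\omega\le w$ and $\xi(t)\ge\xi(s)$.
If $s<t$, it follows from $\omega\le K(t)$, $w=K(s)$, and regularity.
Since $K'(s)=w-\xi(s)<0$, almost everywhere on $B\setminus A$ we get
\[
s'=\frac{S\,(\xi(t)-\omega)}{\xi(s)-w}\;\ge\;\frac{S\omega}{P+S\omega}\;\ge\;\frac{S\mu}{P+S\mu}=\frac{m'}{m},
\]
by~\eqref{eq:key} and $\omega\ge\mu$, respectively.
Thus $(m\,e^{-s})'\le0$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The value of $\rho(\Mc)$ comes from Lemma~\ref{lem:mc}.
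Let $\M$ be a mechanism, and suppose that $\M$ is monotone or that the discount is regular.
We look for a valuation $v$ with $R_\M(v)\le kv$.
We may assume $q\ge1$, since replacing $q$ by $\max\{q,1\}$ preserves monotonicity and the acceptance sets, and does not lower the revenue.

Put $s_u:=\sigma(A_u)$, which is non-increasing in $u$.
The corresponding time for $\Mc$ is $\tau_u$, which decreases continuously from $\tau_1=t_0$ to $\tau_h=0$.
Let
\[
v:=\inf\{u\in[1,h]: s_u\ge\tau_u\}.
\]
The set contains $h$.
Each of its elements $u$ satisfies $s_v\ge s_u\ge\tau_u$, so $s_v\ge\tau_v$ by continuity.
If $v=1$, then $R_\M(1)=K(s_1)\le K(t_0)=k$.
Otherwise $s_v\le s_u<\tau_u$ for all $u<v$, and thus $s_v=\tau_v$.

Lemma~\ref{lem:sets} applies to $A_u\subseteq A_v$, because the acceptance sets of a monotone mechanism are terminal intervals.
As $e^{-s}K(s)$ is decreasing, Equation~\eqref{eq:revenue} gives
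\[
R_\M(v)\le vK(\tau_v)-\int_1^v e^{\tau_v-s_u}K(s_u)\dd u
\le vK(\tau_v)-\int_1^v e^{\tau_v-\tau_u}K(\tau_u)\dd u=R_{\Mc}(v)=kv. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
In the original time unit,
\[
K(s)=\int_s^T\Big(1-\frac tT\Big)\lambda e^{-\lambda(t-s)}\dd t=1-\frac{1+\lambda s-e^{-\lambda(T-s)}}{\lambda T},
\]
and the integrals in~\eqref{eq:form} and~\eqref{eq:t0} are multiplied by $\lambda$.
Substitute $\int_0^t\xi(x)\dd x=t-t^2/(2T)$ and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Omitted Proofs for Non-Regular Discounts}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Regularity is sufficient by Theorem~\ref{thm:main}.
If it fails, then by continuity there are times $0<t_0<r<T$ with $K(t_0)/\xi(t_0)<K(r)/\xi(r)$.
Let $h$ correspond to $t_0$ in Lemma~\ref{lem:mc}.
We improve $\Mc$ by moving the end of its descent to time $r$, without changing the welfare.

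Take $s<t_0$ close to $t_0$, and put $\bar v:=\qc(s)$.
For $v\in[1,\bar v]$, define $r_v\ge r$ by
\[
e^{s-r}\big(K(r)-K(r_v)\big)=K(s)-K(\tau_v).
\]
For $s$ close enough to $t_0$, the time $r_v$ exists and decreases continuously and strictly in $v$, with $r_{\bar v}=r$.
Moreover, $r_1\to r$ as $s\to t_0$.
Define $\M$ by $q:=\qc$ on $[0,s)$, $q(r_v):=v$ on $[r,r_1]$, and $q:=1$ elsewhere.
For $v\le\bar v$ we have $A_v=[s,r)\cup[r_v,T)$, and so
\[
W(A_v)=K(s)-e^{s-r}\big(K(r)-K(r_v)\big)=K(\tau_v).
\]

For $x<y$, let
\[
\varphi(x,y):=\frac{\int_x^y\xi(t)\,e^{x-t}\dd t}{K(x)-K(y)} .
\]
Since $K'=K-\xi$, this tends to $(1-K(z)/\xi(z))^{-1}$ as $x,y\to z<T$.
For $1\le u<v\le\bar v$,
\[
W(A_u,A_v)=W(A_v)-e^{s-r}\int_{r_v}^{r_u}\xi(t)\,e^{r_v-t}\dd t
=K(\tau_v)-\varphi(r_v,r_u)\big(K(\tau_v)-K(\tau_u)\big).
\]
For $\Mc$, the last expression holds with $\varphi(\tau_v,\tau_u)$ in place of $\varphi(r_v,r_u)$.
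By the choice of $t_0$ and $r$, if $s$ is close enough to $t_0$, then $\varphi(r_v,r_u)>\varphi(\tau_v,\tau_u)$ for all these pairs.
Equation~\eqref{eq:revenue} then gives $R_\M(1)=k$ and $R_\M(v)>kv$ for $1<v\le\bar v$.
The strict inequality extends to $\bar v<v\le h$.
Indeed, the two mechanisms agree before $s$, and, conditionally on no sale before $s$, each earns its own revenue at $\bar v$.

Finally, let $h':=R_\M(h)/k>h$.
As $q\le h$, we have $R_\M(v)=R_\M(h)\ge kv$ on $[h,h']$.
Thus, on the range $[1,h']$, the ratio of $\M$ is at least $K(t_0)/K(0)$.
By Lemma~\ref{lem:mc}, the mechanism $\Mc$ built for $h'$ has a larger $t_0$, and hence a strictly smaller ratio.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Write $\ell:=\ln h$ and $g(\M):=K(0)\,\rho(\M)=\inf_v R_\M(v)/v$.
Draw the common valuation $V\in[1,h]$, independently of the arrivals, with $\mathbb{P}\{V\ge x\}=1/x$ for $x\in[1,h]$.
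Then $\E[V]=1+\ell$, so
\begin{equation}\label{eq:average}
g(\M)\le\frac{\E[R_\M(V)]}{1+\ell}.
\end{equation}
The time $\theta$ of the sale has density at most $\mathbb{P}\{V\ge q(t)\}$, and $x\,\mathbb{P}\{V\ge x\}\le1$ for all $x\ge0$.
Hence, for every $s$ and every measurable $f\ge0$ on $[0,s]$,
\begin{equation}\label{eq:density}
\E\big[q(\theta)f(\theta)\,\one_{\theta<s}\big]\le\int_0^s f(t)\dd t .
\end{equation}

\textbf{Part (i).}
A sale at time $t<t_0$ yields $q(t)\,\xi(t)\le kV+q(t)(\xi(t)-k)$.
Given $V$ and no sale before $t_0$, the expected revenue is at most $VK(t_0)=kV$.
By~\eqref{eq:density} and~\eqref{eq:t0},
\[
\E[R_\M(V)]\le k(1+\ell)+\int_0^{t_0}(\xi(t)-k)\dd t=k(1+2\ell).
\]
Now~\eqref{eq:average} gives $g(\M)\le\beta k$.

\textbf{Part (ii): the instance.}
Let $\epsilon:=1/N$, $d:=\epsilon\ell+\epsilon^2$, and $T_N:=d+N^2+1$.
Let $\xi_N$ interpolate linearly between the points
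\[
(0,1),\qquad(\epsilon\ell,1),\qquad(d,\epsilon),\qquad(d+N^2,\epsilon),\qquad(T_N,0).
\]
On $[0,d)$, the mechanism $\M_N$ posts $p(t):=\max\{1,h\,e^{-t/c}\}$, where $c:=\epsilon\ell/(1+\ell)$.
It then splits $[d,d+N^2)$ into $N$ blocks of length $N$ and sets $q:=h^{1-j/N}$ on the $j$-th block, for $j=1,\dots,N$.
Afterwards, $q:=1$.

Fix $v\in[1,h]$.
On $[0,\epsilon\ell]$ we have $p=q$, and the integral of $p$ over $A_v\cap[0,\epsilon\ell]$ is $c(v-1)+c=cv$.
The first block contained in $A_v$ has $q\ge v\,h^{-1/N}$, and it contains an arrival with probability $1-e^{-N}$.
At every time up to $d$, the item is unsold with probability at least $e^{-d}$.
Therefore
\[
g(\M_N)\ge e^{-d}\big(c+\epsilon\,h^{-1/N}(1-e^{-N})\big)=(\beta-o(1))\,\epsilon .
\]

\textbf{Part (ii): comparison with $\Mc$.}
If $k>\epsilon$, then $\xi_N(t_0)>k$ forces $t_0<d$, and~\eqref{eq:t0} gives $k\ell\le d$.
So in all cases $g(\Mc)=k\le d/\ell=(1+o(1))\,\epsilon$.
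Together with Part~(i), this proves $\rho(\M_N)/\rho(\Mc)\to\beta$.

\textbf{Part (ii): arbitrary constants.}
Let $\M$ have the form~\eqref{eq:form}.
If $q>1$ throughout $[0,d]$, then $g(\M)\le R_\M(1)\le\epsilon$.
Otherwise $q(t)\le e^t$ for all $t\ge d$, because $(\ln q)'\le1$ before $t_0$ and $q=1$ from then on.
Let $d+X$ be the first arrival after $d$, with the Poisson process continued beyond $T_N$, so that $X$ is exponential with mean $1$.
A sale after $d$ has undiscounted price at most $\min\{V,e^{d+X}\}$: either that first agent buys, or she refuses and $V<e^{d+X}$.
Moreover,
\[
\E[\min\{V,e^X\}]=1+\int_1^h x^{-2}\dd x=2-\frac1h .
\]
By~\eqref{eq:density}, sales before $d$ contribute at most $d$, so $\E[R_\M(V)]\le d+\epsilon\,e^d(2-1/h)$.
In both cases, and uniformly in the constants, we obtain
\[
g(\M)\le\Big(1+\frac{1-1/h}{1+\ell}+o(1)\Big)\epsilon .
\]
Since $1-1/h<\ell$ and $\beta=1+\ell/(1+\ell)$, this is smaller than $g(\M_N)$ for large $N$.
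\end{proof}

\end{document}
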